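# Graph Neural Bandits with Unknown User Graphs: The Number of Users Costs Only an Additive Term

Claude

*Autonomous unpublished manuscript*

## Abstract

In Graph Neural Bandits, rewards depend on unknown user graphs. Qi, Ban and He state a regret bound of order $c^L\sqrt{T\log(Tn)}$ for this problem, free of any dimension, with $n$ users, depth $L$ and $T$ rounds. We show that their hypotheses allow linear regret for every algorithm. We then determine what is achievable when the reward has norm at most $B$ in the tangent kernel of their network and there is one unknown graph per observed arm category.

We give a polynomial-time algorithm, valid for adaptively chosen users and arms, whose leading regret term does not depend on $n$ at all. With $a$ arms and no noise this term is $O(B\sqrt{aT})$, which is optimal. With noise, one unknown graph, and fixed $a$ and $L$, the minimax regret is $\widetilde\Theta(\min\{T,\sqrt B\,T^{3/4}+(nB)^{1/3}T^{2/3}\})$. The last summand is the price of not knowing the graph.

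## 1 Introduction

A recommender that serves many users should learn about each of them from the others. When a user graph is given, contextual bandit algorithms can do this by regularizing along its edges [8, 9]. Usually the graph is not given, and it must be learned from the same feedback as the rewards.

Qi, Ban and He [1] formulate this problem with graph neural networks (GNNs). Their Theorem 5.2 has three attractive features: no ambient or effective dimension, no distributional assumption on the arms, and a factor $\sqrt{\log n}$ in place of $\sqrt n$. However, it does not limit the complexity of the rewards, and it is false as stated. The obvious repair is to bound a kernel norm and run a dimension-free algorithm [7] for each user. That gives regret $O(\sqrt{aB}\,n^{1/4}T^{3/4})$, with no benefit from collaboration.

This paper recovers all three features under a norm bound, and removes even the logarithm of $n$ from the leading term.

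- **[Problem Settings]** We bound the norm of the GNN and leave its graphs arbitrary and hidden. (**Section 3**)
- **[Proposed Framework]** Harmonic Graph Bandits (HGB) learns signed user graphs by closed-form updates. A few feature directions, in which sharing would be unstable, are handed to individual user models. (**Section 4**)
- **[Theoretical Analysis]** We refute the bound of [1], replace the factor $n^{1/4}$ above by an additive lower-order term, and prove lower bounds. (**Section 5**)

The proofs are in the Appendix.

## 2 Related Works

NeuralUCB [2] has regret governed by an effective dimension, and its bound can be linear in $T$ [3]. Later analyses of EE-Net [4] and of clustered neural bandits [5] use the regression error of a network class instead. For one user with a bounded Hilbert norm, the dimension-free rate $T^{3/4}$ is due to Abe, Biermann and Long [6]. Their inverse-gap sampling rule underlies SquareCB [7], and we use it too.

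For many users, the closest bandit results are GOB.Lin [8] and the Laplacian kernelized bandit [9]. Both need the graph. Online clustering [10] needs stochastic contexts and separated clusters, and context-lumpable bandits [11] have a fixed finite arm set. Vaswani et al. [12], following Saha et al. [13], learn a graph experimentally with log-determinant updates. Online multitask methods [14, 15, 16] handle unknown task relations under full information. With general Lipschitz losses, however, regret $\sqrt{nT}$ is unavoidable even for a single repeated input, and such a guarantee again yields $n^{1/4}T^{3/4}$ through SquareCB. We know of no earlier efficient algorithm for unknown graphs and adversarial contexts whose dimension-free leading term is independent of $n$.

Several ingredients have precedents. Christiano [17] used a log-determinant regularizer to avoid a factor $\log n$. Harmonic propagation is from [18]. The growing subspace follows online PCA [19], and the merge operation is a form of recursive residuals [20]. Lemma D.1 is an elementary approximation by exponential sums, in the spirit of [21].

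## 3 HGB: Problem Definition

In round $t\in[T]$ the learner receives a user $u_t\in[n]$ and $a\ge2$ arms. Arm $i$ has a unit context $x_{t,i}\in\mathbb R^d$ and an observed category $\chi_{t,i}\in[q]$, such as sports or politics. We call $v_{t,i}=(u_t,\chi_{t,i})$ its *node*, so there are $N=nq$ nodes. Users, contexts and categories may depend on the whole past, and $d$ is unrestricted.

The reward of the played arm is $r_t=h_{t,i_t}+\xi_t\in[0,1]$, where all means $h_{t,i}$ lie in $[0,1]$. Given the past and the played arm, $\xi_t$ has mean zero and variance at most $\sigma^2\le1$.

**[Reward Model]** Each category $\chi$ has a fixed, unknown user graph with normalized adjacency matrix $S_\chi$. For $v=(u,\chi)$, let $s_v\ne0$ be row $u$ of $S_\chi^k$. The number of hops $k$ is also unknown. The GNN of [1] applies a ReLU network with $L\ge2$ hidden layers to $s_v\otimes x$. Its normalized neural tangent kernel [22] is

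$$\mathcal K(z,z')=\|z\|\|z'\|\,K\Big(\frac{\langle z,z'\rangle}{\|z\|\|z'\|}\Big),\qquad K(t)=\frac1{L+1}\sum_{l=0}^L\Sigma_l\prod_{l'=l}^{L-1}\varphi_0(\Sigma_{l'}).$$

Here $\Sigma_0=t$, $\Sigma_{l+1}=\varphi_1(\Sigma_l)$, $\varphi_0(t)=1-\arccos(t)/\pi$, and $\varphi_1(t)=t\varphi_0(t)+\sqrt{1-t^2}/\pi$. Both $\varphi_0$ and $\varphi_1$ have nonnegative Taylor coefficients. Hence $K(t)=\sum_j\theta_jt^j$ with $\theta_j\ge0$, $\sum_j\theta_j=1$ and $\theta_1>0$.

**Assumption 3.1.** For a known $B\ge1$ and some $f^*$ in the reproducing kernel Hilbert space of $\mathcal K$,

$$h_{t,i}=f^*(s_{v_{t,i}}\otimes x_{t,i}),\qquad \|f^*\|_{\mathcal K}\cdot\max_v\|s_v\|\le B.$$

**[Learning Objective]** The learner minimizes $R(T)=\mathbb E\sum_t(\max_ih_{t,i}-h_{t,i_t})$.

**[Comparing with Existing Problem Definitions]** The product bounded by $B$ is the usual norm-times-radius complexity that a kernel method would pay if it were told the graphs. In [1], every arm may have its own graph, with nothing to indicate which arms share one. Proposition 5.1 shows that this prevents learning even with two graphs and a known network. This is why we observe categories.

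**[Notation]** We write $\iota=\log(aLT)$ and $\|z\|_{\mathcal M}^2=z^\top\mathcal Mz$. Standard basis vectors are $\mathbf e_v$. All implied constants are absolute unless stated otherwise.

## 4 HGB: Proposed Framework

The score of an arm is a user-model estimate plus a correction propagated over learned graphs. Both use features that do not involve the true graphs.

**[Features]** Lemma D.1 gives $J=O(\iota^2)$, degrees $d_j$ and weights $\tilde\theta_j$ such that $\sum_{j<J}\tilde\theta_jt^{d_j}$ approximates $K$. Set $\phi_{t,i}=\bigoplus_{j=1}^J\phi^j_{t,i}$, with

$$\phi^j_{t,i}=\sqrt{\tilde\theta_j/2}\;x_{t,i}^{\otimes d_j}\quad(j<J),\qquad \phi^J_{t,i}=\mathbf e_{(t,i)}/\sqrt2\in\mathbb R^{aT}.$$

Then $\|\phi_{t,i}\|\le1$.

**[Parameters]** There are two tunings. Tuning II uses $\sigma=1$, which is always a valid noise bound.

$$\text{I: } H=B^2+B\sigma\sqrt T+360\,\sigma N^2J\iota,\qquad \text{II: } H=B^2+B\sqrt T+NJ+(B^2N^2J\iota T)^{1/3}.$$

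In both, let

$$\alpha=\frac{B^2}H,\quad \eta=\frac\alpha{32},\quad \lambda=\frac H{NJ},\quad \beta=\sqrt{\frac\eta\lambda},\quad \gamma=\sqrt{\frac{aT}H}.$$

Set $\kappa_*=0$ in Tuning I and $\kappa_*=\beta^2$ in Tuning II.

### 4.1 Graph Models

Each feature block $j$ has its own graph model; we suppress $j$ here. The model stores a matrix $G$ with one row per node, a positive semidefinite matrix $E$ on the feature block, and a diagonal $N\times N$ matrix $\Lambda$. Initially $G=0$, $E=0$ and $\Lambda=I$. The learned signed adjacency matrix and its generalized Laplacian are

$$A=G(I+E)^{-1}G^\top,\qquad \mathcal L=\Lambda-A.$$

**[Query]** Given a node $v$ and a vector $\psi$, put $\mu=G(I+E)^{-1}\psi$. Let $Q$ be $\mathcal L$ with row and column $v$ deleted. Let $\bar\mu$ and $\bar A$ be $\mu$ and $A\mathbf e_v$ with entry $v$ deleted. The query returns

$$y=\mu_v+\bar A^\top Q^{-1}\bar\mu,\qquad \zeta=\bar\mu^\top Q^{-1}\bar\mu,\qquad \ell=\psi^\top(I+E)^{-1}\psi.$$

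Thus $y$ combines the messages $\mu$ of all nodes with the harmonic weights $Q^{-1}\bar A$. The number $\zeta$ measures the sensitivity of this combination.

**[Update]** The operation $\mathrm{Update}(v,\psi,g,\kappa)$ adds $g\,\mathbf e_v\psi^\top$ to $G$ and $\kappa\psi\psi^\top$ to $E$. It then recomputes $A,Q,\bar A$ and resets $\Lambda_{vv}=1+A_{vv}+\bar A^\top Q^{-1}\bar A$.

### 4.2 User Models

Let $P^j$ project onto the eigenspaces of $E^j$ with eigenvalue at least 1. Put $P=\bigoplus_jP^j$ and $\mathcal M=\alpha I+T^2P$. The range of $P$ consists of the directions that each node learns for itself.

Node $v$ stores a matrix $X_v$ of feature rows and a label vector $z_v$, both initially empty. For an arm with node $v$ and feature $\phi$, compute

$$\omega=\min_c\big\{1+\|c\|^2+\|\phi-X_v^\top c\|_{\mathcal M}^2\big\}.$$

With the minimizer $c$, put $\hat r=\langle c,z_v\rangle$ and $\psi=(I-P)(\phi-X_v^\top c)$. Query graph model $j$ at $(v,\psi^j)$, and define

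$$\hat b=\lambda\beta\sum_j\frac{y^j}{1+\kappa_*(\ell^j+\zeta^j)},\qquad \hat h=\mathrm{clip}_{[0,1]}(\hat r+\hat b).$$

To **append** an observation is to add the row $(\phi^\top,r_t)$ to $(X_v,z_v)$. To **merge** it is to append it and then multiply $(X_v,z_v)$ on the left by a matrix $O$ whose rows are an orthonormal basis of $o^\perp$, where $o=(-c,1)/\sqrt{1+\|c\|^2}$.

### 4.3 Arm Selection and Model Training

**Algorithm 1 (HGB).** In each round:

1. Compute the quantities of Section 4.2 for all arms.
2. In Tuning I only, while some arm and block have $\zeta^j>\|\psi^j\|^2$, call $\mathrm{Update}(v,\psi^j,0,\|\psi^j\|^{-2})$ in that block and repeat Step 1. Each such call is a *promotion*.
3. If some arm has $\omega>9$, play it, append the observation, and end the round. The round is *forced*.
4. Otherwise the round is *ordinary*. Let $\hat\imath$ maximize $\hat h_i$. Play $i\ne\hat\imath$ with probability $p_i=1/(a+\gamma(\hat h_{\hat\imath}-\hat h_i))$, and play $\hat\imath$ with the remaining probability.
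5. Put $g_t=r_t-\hat h_{i_t}$. Merge the observation with probability $\sigma$, using an independent coin. Then call $\mathrm{Update}(v,\psi^j,\beta g_t,\kappa_*)$ in every block, with the played arm's $v$ and $\psi$ from Step 1.

## 5 Theoretical Analysis

We first explain why the original statement must change. Theorem 5.2 of [1] assumes bounded rewards, distinct unit contexts, evenly served users, and sufficiently many users relative to $L$. The graph of an arm has weights $\exp(-|h_u-h_{u'}|)$, divided by $n$, where $h_u$ is user $u$'s mean reward for that arm. It asserts regret $O(Lc^L\sqrt{T\log(Tna/\delta)})$ with probability $1-\delta$.

**Proposition 5.1.** Let $3\mid n$ and $n\mid T$. For every algorithm there is a noise-free instance satisfying these hypotheses on which the regret is at least $T/12$ with probability at least $1-e^{-T/24}$. Only two graphs occur, and the rewards are the outputs of a known GNN on the true graphs.

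The following is our main result.

**Theorem 5.2 (Regret Bound).** Under Assumption 3.1, HGB with Tuning I satisfies

$$R(T)=O\Big(B\sqrt{aT}+\sqrt{aB\sigma}\,T^{3/4}+N\sqrt{a\sigma T\iota^3}+N^2\iota^3\Big),\tag{1}$$

and with Tuning II it satisfies

$$R(T)=O\Big(\sqrt{aB}\,T^{3/4}+\iota\sqrt a\,(NB)^{1/3}T^{2/3}\Big).\tag{2}$$

It uses a number of real operations and symmetric eigendecompositions polynomial in $N,a,T,d,L$, on matrices of polynomial size.

**Theorem 5.3 (Lower Bounds).** Let $n\ge8$ and $b:=B\sqrt{\theta_1}/8\ge1$. For every algorithm, each of the following holds on some oblivious instance satisfying Assumption 3.1.

1. For any given $\sigma$, $R(T)=\Omega(\min\{T,\ b\sqrt{aT}+\sqrt{b\sigma}\,T^{3/4}\})$, even if the graphs are revealed.
2. For $\sigma=0$, $R(T)=\Omega(\min\{T,N\})$.
3. For $\sigma=1/2$, $R(T)=\Omega(\min\{T,(Nb)^{1/3}T^{2/3}\})$, provided that $q=1$ or $b^2T\le Nn^3/512$.

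Part 1 adapts the construction of [6]. Parts 2 and 3 use the fact that the graphs are hidden.

**Remark 5.4 (From $\sqrt{\log n}$ to $1$).** Without noise, (1) reads $O(B\sqrt{aT}+N^2\iota^3)$. Its leading term contains no $\log n$, $\log T$ or $c^L$. Depth enters that term only through the norm $B$. For every $\sigma$, the terms containing $N$ are dominated once $T\ge N^4\iota^6/B^2$. Neither separated arms nor balanced arrivals are needed.

**Remark 5.5 (The price of an unknown graph).** Fix $a$ and $L$, and let $q=1$, $\sigma=1/2$ and $B\ge8/\sqrt{\theta_1}$. By Theorems 5.2 and 5.3, the minimax regret is

$$\min\{T,\ \sqrt B\,T^{3/4}+(nB)^{1/3}T^{2/3}\},$$

up to constants and one logarithm on the last summand. With a known graph, the first summand alone is achievable [6, 7]. Up to logarithms, hiding the graph therefore stops costing anything at $T\asymp n^4/B^2$.

**Remark 5.6 (Other collaborative models).** The proof uses Assumption 3.1 only through the factorization in Lemma D.2. Take any arm features of norm at most 1, and let $W$ have the users' parameter vectors as rows. The theorem holds with $J=1$ whenever $W=UV$, the rows of $U$ have norm at most 1, and $\|V\|_F\le B$. This covers $r$ hidden clusters of unit-norm users with $B=\sqrt r$ and no gap. It also covers the models of [8, 9] with an unknown regularized Laplacian $\mathcal L_0$. Taking $U$ proportional to $\mathcal L_0^{-1/2}$ gives $B^2=\operatorname{tr}(W^\top\mathcal L_0W)\max_u(\mathcal L_0^{-1})_{uu}$.

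## 6 Conclusion

Under a norm bound, unknown user graphs add only a lower-order term to dimension-free regret, and an efficient algorithm achieves this against adaptive contexts.

Some questions remain open. We do not determine the dependence on $a$ under noise. Without noise, the additive cost lies between $N$ and $N^2\iota^3$. HGB needs $B,\sigma,T$ as inputs, and it works with the tangent kernel rather than training a finite network. When the effective dimension is small, dimension-dependent bounds can be better than ours.

## A Proof of Theorem 5.2

Let $\mathcal T$ be the set of ordinary rounds. Let $T_f,T_m,T_p$ count forced rounds, merges and promotions, and let $D$ be the final rank of $P$. A subscript $t$ refers to the played arm and to the state at the moment of play. For $t\in\mathcal T$, put $\varepsilon_t=h_t-\hat h_t$, so that $g_t=\varepsilon_t+\xi_t$ and $|g_t|\le1$. Define

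$$\mathcal S=\mathbb E\sum_{t\in\mathcal T}\varepsilon_t^2,\qquad Z=3N\iota\,\mathbb ED+\alpha\sigma T.$$

Since $\omega_t\le9$ in an ordinary round,

$$\|c_t\|^2\le8,\qquad \eta\|\psi_t\|^2\le\tfrac14,\qquad \|P_t(\phi_t-X_t^\top c_t)\|\le\sqrt8/T.\tag{3}$$

In both tunings, $B\le B^2\le H$ and $B\sigma\sqrt T\le H$. Hence $\alpha\le1$, $\alpha\sigma T\le B\sqrt T$ and $\alpha\sigma^2T\le H$.

**[From regret to squared error]** This is the argument of [6, 7]. Fix an ordinary round. Write $\delta_i=\hat h_{\hat\imath}-\hat h_i$ and $\varepsilon_i=h_i-\hat h_i$, and let $*$ denote a best arm. The conditional regret is

$$\sum_ip_i\delta_i+(\varepsilon_*-\delta_*)-\sum_ip_i\varepsilon_i.$$

The first term is at most $(a-1)/\gamma$. Since $1/p_*\le a+\gamma\delta_*$, also when $*=\hat\imath$, the second is at most $\frac\gamma4p_*\varepsilon_*^2+a/\gamma$. The third is at most $\frac\gamma4\sum_ip_i\varepsilon_i^2+1/\gamma$. Therefore

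$$R(T)\le\mathbb ET_f+2aT/\gamma+\gamma\mathcal S/2.\tag{4}$$

**[Decomposing the error]** Lemma D.2 provides, on each run, vectors $w_v$ with $h_{t,i}=\langle w_{v_{t,i}},\phi_{t,i}\rangle$ and $\|w_v\|\le\sqrt2B$. They may depend on the entire run, so we use them only in pathwise inequalities.

Define $\nu_v$ by applying node $v$'s append and merge operations to the noises $\xi_t$ in place of the rewards. Then $z_v=X_vw_v+\nu_v$, and $\nu_v$ is determined by the past.

Because $r_t\in[0,1]$, clipping gives $g_t\varepsilon_t\le g_t(h_t-\hat r_t-\hat b_t)$. Summing over $\mathcal T$,

$$\sum g_t\varepsilon_t\le\underbrace{\sum g_t(\langle w_{v_t},\psi_t\rangle-\hat b_t)}_{I_1}+\underbrace{\sum g_t\langle w_{v_t},P_t(\phi_t-X_t^\top c_t)\rangle}_{I_2}+\underbrace{\sum-g_t\langle c_t,\nu_t\rangle}_{I_3}.$$

The left side has expectation $\mathcal S$. Pathwise, Lemma C.3 and (3) give

$$I_1\le193H+\eta\sum g_t^2\|\psi_t\|^2-\tfrac\lambda6T_p,\qquad I_2\le4B\le4H.$$

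By (3) and Lemma B.2,

$$\eta\,\mathbb E\sum g_t^2\|\psi_t\|^2\le\tfrac14\mathcal S+9\eta\sigma(Z+\sigma T),\qquad \mathbb EI_3=-\mathbb E\sum\varepsilon_t\langle c_t,\nu_t\rangle\le\tfrac14\mathcal S+9\sigma Z.$$

Using $9\eta\le\alpha\le1$ and $\alpha\sigma^2T\le H$, we obtain

$$\tfrac12\mathcal S+\tfrac\lambda6\mathbb ET_p\le208H+30\sigma N\iota\,\mathbb ED.\tag{5}$$

**[Tuning I]** Only promotions change the $E^j$, and each adds 1 to a trace. So $D\le\sum_j\operatorname{tr}E^j=T_p$. Also $30\sigma N\iota\le\lambda/12$. Thus (5) yields $\mathcal S\le416H$ and $\mathbb ED\le2496NJ$. By Lemma B.2, $\mathbb ET_f\le Z=O(N^2J\iota+B\sqrt T)$. Now (4) gives $R(T)=O(\sqrt{aTH}+N^2J\iota)$, which is (1).

**[Tuning II]** Every ordinary round is merged, so Lemma B.1 gives $D\le\beta^2\sum_{\mathcal T}\|\psi_t\|^2\le9\beta^2T$. Hence

$$3N\iota D\le\frac{27}{32}\cdot\frac{B^2N^2J\iota T}{H^2}\le H.$$

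It follows that $\mathcal S\le436H$ and $\mathbb ET_f\le\min\{T,2H\}\le\sqrt{2TH}$. So $R(T)=O(\sqrt{aTH})$. If $B^2>T$ or $N>T$, then (2) is trivial. Otherwise $H=O(B\sqrt T+\iota^2(B^2N^2T)^{1/3})$, which gives (2).

**[Running time]** Inner products of features are explicit. Incremental Gram–Schmidt therefore represents each block in dimension at most $aT$. Each promotion increases the rank of $P$ by Lemma C.1, so $T_p\le JaT$. All other steps are standard linear algebra, and Lemma D.1 covers the preprocessing. ∎

## B Analysis of the User Models

**Lemma B.1.** On every run,

$$\sum_{\rm merges}\|\psi_t\|^2\le9(T_f+T_m),\qquad T_f+\sum_{\rm merges}\log(1+\|c_t\|^2)\le3N\iota D+\alpha T_m.$$

**Proof.** Appending increases $\|X_v\|_F^2$ by at most 1. Multiplying by $O$ then decreases it by $\|\phi-X_v^\top c\|^2/(1+\|c\|^2)\ge\|\psi\|^2/9$. This proves the first claim. It also shows that $\sum_v\|X_v\|_F^2\le T_f+T_m\le T$.

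Let $\Gamma_v=I+X_v\mathcal MX_v^\top$. After appending, this matrix becomes $\widetilde\Gamma$, where

$$(-c,1)^\top\widetilde\Gamma(-c,1)=1+\|c\|^2+\|\phi-X_v^\top c\|_{\mathcal M}^2.$$

The minimum $\omega$ is thus the Schur complement of $\Gamma_v$, and $\det\widetilde\Gamma=\omega\det\Gamma_v$. A forced round therefore increases $\log\det\Gamma_v$ by more than 2.

In a merge, Fischer's inequality gives

$$\omega\det\Gamma_v\le\det(O\widetilde\Gamma O^\top)\;o^\top\widetilde\Gamma o=\det(O\widetilde\Gamma O^\top)\,\frac{\omega}{1+\|c\|^2}.$$

The new $\Gamma_v$ is $O\widetilde\Gamma O^\top$, so the increase is at least $\log(1+\|c\|^2)$. Graph updates only enlarge $P$ (Lemma C.1), so they cannot decrease any determinant.

At the end, $T^2X_vPX_v^\top$ has rank at most $D$ and norm at most $T^3$. For positive semidefinite $Y,Y'$ we have $\log\det(I+Y+Y')\le\log\det(I+Y)+\operatorname{tr}Y'$. Hence

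$$2T_f+\sum_{\rm merges}\log(1+\|c_t\|^2)\le ND\log(1+T^3)+\alpha(T_f+T_m).$$

Since $\alpha\le1$ and $\log(1+T^3)\le3\iota$, the second claim follows. ∎

**Lemma B.2.** We have

$$\mathbb ET_f\le Z,\qquad \sigma^2\,\mathbb E\sum_{\mathcal T}\|\psi_t\|^2\le9\sigma(Z+\sigma T),\qquad \mathbb E\sum_{\mathcal T}\langle c_t,\nu_t\rangle^2\le9\sigma Z.$$

**Proof.** For quantities determined before the merge coin, the expected sum over merges is $\sigma$ times the expected sum over $\mathcal T$. In particular $\mathbb ET_m\le\sigma T$, and the first two claims follow from Lemma B.1.

If $\sigma=0$, all $\nu_v$ vanish. Otherwise consider $\sum_v\|\nu_v\|^2$, which starts at zero and stays nonnegative. A forced round increases it by at most $\sigma^2$ in conditional expectation. A merge changes it by

$$\xi_t^2-\frac{(\xi_t-\langle c_t,\nu_t\rangle)^2}{1+\|c_t\|^2},$$

whose conditional expectation is at most $\sigma^2\log(1+\|c_t\|^2)-\langle c_t,\nu_t\rangle^2/9$. Summing and applying Lemma B.1 gives $\mathbb E\sum_{\rm merges}\langle c_t,\nu_t\rangle^2\le9\sigma^2Z$. Divide by $\sigma$. ∎

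## C Analysis of the Graph Models

**Lemma C.1.** In every block, $E\preceq2I$ at all times. The range of $P$ never shrinks, and each promotion increases its dimension.

**Proof.** Every update has $P\psi=0$ and $\kappa\|\psi\|^2\le1$. In Tuning II the latter follows from (3) and $\lambda\ge1$. The update therefore leaves $E$ unchanged on the range of $P$ and preserves its orthogonal complement. On that complement, $E$ had norm below 1, so it now has norm below 2. A promotion has $\kappa\|\psi\|^2=1$, and so creates an eigenvalue of at least 1 there. ∎

For one block, define the potential

$$\Phi=\operatorname{tr}\Lambda-\log\det\mathcal L-N,$$

which is initially zero. The next inequality holds for steps of any size.

**Lemma C.2.** For $g\in\mathbb R$ and $\kappa\ge0$, $\mathrm{Update}(v,\psi,g,\kappa)$ preserves $\mathcal L\succ0$. With $y,\zeta,\ell$ queried before the update,

$$\Phi'-\Phi\le g^2\|\psi\|^2+\frac{2gy+(g^2-\kappa)\zeta}{1+\kappa(\ell+\zeta)}.$$

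**Proof.** Primes denote updated values. Let $\tau=1/(1+\kappa\ell)$. The Sherman–Morrison formula gives

$$A'=A+\tau\big[g(\mathbf e_v\mu^\top+\mu\mathbf e_v^\top)+g^2\ell\,\mathbf e_v\mathbf e_v^\top-\kappa\mu\mu^\top\big].$$

Thus $Q'=Q+\tau\kappa\bar\mu\bar\mu^\top\succ0$, and $\det Q'=(1+\tau\kappa\zeta)\det Q$.

Put $\Xi=A_{vv}+\bar A^\top Q^{-1}\bar A$. The Schur complement of $Q$ in $\mathcal L$ is $\Lambda_{vv}-\Xi$. The update resets it to 1, so $\mathcal L'\succ0$. Moreover,

$$\Phi=\sum_{v'\ne v}\Lambda_{v'v'}-\log\det Q+\Xi+\big[(\Lambda_{vv}-\Xi)-\log(\Lambda_{vv}-\Xi)\big]-N.$$

The bracket is at least 1 before the update and equals 1 afterwards. Therefore

$$\Phi'-\Phi\le\Xi'-\Xi-\log(1+\tau\kappa\zeta).\tag{6}$$

Now $\Xi$ is the maximum of $f^\top Af-\sum_{v'\ne v}\Lambda_{v'v'}f_{v'}^2$ over $f$ with $f_v=1$, and likewise for $\Xi'$. Write the other coordinates of $f$ as $Q^{-1}\bar A+\delta$. The old objective equals $\Xi-\delta^\top Q\delta$, and $f^\top\mu=y+\delta^\top\bar\mu$. For a given value of $\delta^\top\bar\mu$, the best $\delta$ has the form $\rho Q^{-1}\bar\mu$. Hence

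$$\begin{aligned}\Xi'-\Xi&=\tau g^2\ell+\max_\rho\big\{-\rho^2\zeta+2\tau g(y+\rho\zeta)-\tau\kappa(y+\rho\zeta)^2\big\}\\&=\tau g^2\ell+\frac{\tau(2gy-\kappa y^2)+\tau^2g^2\zeta}{1+\tau\kappa\zeta}.\end{aligned}$$

Insert this in (6) and use $\log(1+x)\ge x/(1+x)$ to get

$$\Phi'-\Phi\le\tau g^2\ell+\frac{2gy-\kappa y^2+(\tau g^2-\kappa)\zeta}{1+\kappa\ell+\kappa\zeta}.$$

The claim follows from $\tau\le1$ and $\ell\le\|\psi\|^2$. ∎

**Lemma C.3.** On every run, the vectors $w_v$ of Lemma D.2 satisfy

$$\sum_{\mathcal T}g_t(\langle w_{v_t},\psi_t\rangle-\hat b_t)\le193H+\eta\sum_{\mathcal T}g_t^2\|\psi_t\|^2-\frac\lambda6T_p.$$

**Proof.** We bound the final total potential $\Phi_{\rm tot}=\sum_j\Phi^j$ from both sides.

In a promotion, $g=0$ and $\kappa\ell\le1<\kappa\zeta$. By Lemma C.2 the potential drops by at least $1/3$. In an ordinary round,

$$(\beta^2g_t^2-\kappa_*)\zeta^j\le\beta^2g_t^2\|\psi_t^j\|^2.$$

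This follows from Step 2 in Tuning I, and from $|g_t|\le1$ in Tuning II. Sum Lemma C.2 over all updates and use $\lambda\beta^2=\eta$:

$$\frac\lambda2\Phi_{\rm tot}\le\sum_{\mathcal T}g_t\hat b_t+\eta\sum_{\mathcal T}g_t^2\|\psi_t\|^2-\frac\lambda6T_p.\tag{7}$$

For the other direction, fix a block and its matrix $U$ from Lemma D.2. Let $Y=\frac12UU^\top+Y_0$, where $Y_0$ is diagonal and chosen so that $Y$ has unit diagonal. Then $Y_0\succeq I/2$ and $\operatorname{tr}\Lambda=\operatorname{tr}(YA)+\operatorname{tr}(Y\mathcal L)$. Also $\operatorname{tr}(Y\mathcal L)-\log\det(Y\mathcal L)\ge N$, and $A\succeq GG^\top/3$ by Lemma C.1. Thus

$$\Phi\ge\operatorname{tr}(YA)+\log\det Y\ge\tfrac16\|U^\top G\|_F^2-N.$$

Since $G^j=\beta\sum_{\mathcal T}g_t\mathbf e_{v_t}(\psi_t^j)^\top$, Cauchy–Schwarz gives

$$\begin{aligned}\sum_{\mathcal T}g_t\langle w_{v_t},\psi_t\rangle&=\frac1\beta\sum_j\langle V^j,(U^j)^\top G^j\rangle\\&\le\frac1\beta\sqrt{12B^2(\Phi_{\rm tot}+NJ)}\le\frac\lambda2(\Phi_{\rm tot}+NJ)+\frac{6B^2}\eta.\end{aligned}$$

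Combine this with (7), using $\lambda NJ=H$ and $6B^2/\eta=192H$. ∎

## D Lemmas for the Tangent Kernel

**Lemma D.1.** In time polynomial in $a,L,T$, one can compute $\widetilde K(t)=\sum_{j<J}\tilde\theta_jt^{d_j}$ with $J=O(\iota^2)$, $\tilde\theta_j\ge0$, $\sum_j\tilde\theta_j\le1$ and $|K-\widetilde K|\le1/(aT)$ on $[-1,1]$.

**Proof.** We have $\varphi_1(t)\ge t$, because $\varphi_1(1)=1$ and $\varphi_1'=\varphi_0\le1$. Hence $K(t)\ge t\varphi_0(t)^L$ for $t\ge0$. Since $\arccos(1-x)\le\frac\pi2\sqrt x$ on $[0,1]$, this gives $1-K(1-x)\le L\sqrt x$. Consequently,

$$\sum_{j\ge j_0}\theta_j\le\frac{1-K(1-1/j_0)}{1-1/e}\le\frac{2L}{\sqrt{j_0}}.$$

Let $j_0$ be the least power of two that is at least $(4aLT)^2$. Dropping the degrees $j\ge j_0$ costs at most $1/(2aT)$.

Keep the constant term. Group the other degrees by parity and by dyadic interval $[M,2M)$, which gives $O(\iota)$ groups. Let $p=\lceil\log_2(4aT)\rceil$. By Carathéodory's theorem, the weights in each group can be replaced by nonnegative weights on at most $p$ of its degrees, preserving the moments of orders $0,\dots,p-1$.

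Write $|t|=e^{-s}$ with $s\ge0$. On $[M,2M]$, the function $j\mapsto e^{-sj}$ differs from its Taylor polynomial of degree $p-1$ at $3M/2$ by at most

$$e^{-sM}(sM/2)^p/p!\le2^{-p}.$$

The sign of $t^j$ is constant within a group. So all replacements together change the series by at most $2\cdot2^{-p}\le1/(2aT)$. The case $t=0$ follows by continuity.

The coefficients below $j_0$ are computed by truncated power-series arithmetic, and the reduction is done by linear algebra. ∎

**Lemma D.2.** On every run there are matrices $U^j,V^j$ for $j\in[J]$ with the following properties. Each $U^j$ has $N$ rows $U^j_v$ of norm at most 1, and $\sum_j\|V^j\|_F^2\le2B^2$. The vectors $w_v=\bigoplus_j(V^j)^\top U^j_v$ satisfy $h_{t,i}=\langle w_{v_{t,i}},\phi_{t,i}\rangle$ for all $t,i$.

**Proof.** Let $\varrho=\max_v\|s_v\|$. Let $\mathbf h\in\mathbb R^{aT}$ list the means of the presented arms, and let $\mathbf K$ be their Gram matrix under $\mathcal K/\varrho^2$. The reproducing property gives $\mathbf h\mathbf h^\top\preceq B^2\mathbf K$.

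Replacing $K$ by $\widetilde K$ changes each entry by at most $1/(aT)$. The resulting matrix therefore satisfies $\mathbf K\preceq\widetilde{\mathbf K}+I$.

Set $U^j_v=(\|s_v\|/\varrho)(s_v/\|s_v\|)^{\otimes d_j}$ for $j<J$, and $U^J_v=1$. Let $\mathbf Y$ have rows $\bigoplus_jU^j_{v_{t,i}}\otimes\phi^j_{t,i}$. Then $\widetilde{\mathbf K}+I=2\mathbf Y\mathbf Y^\top$, so $\mathbf h\mathbf h^\top\preceq2B^2\mathbf Y\mathbf Y^\top$. It follows that $\mathbf h=\mathbf YV$ for some $V$ with $\|V\|^2\le2B^2$. Reshape the blocks of $V$ into the matrices $V^j$. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Proposition 5.1

Use contexts $(1,\cos\vartheta,\sin\vartheta)/\sqrt2$ with $aT$ distinct angles, and serve the users cyclically. Split the users into equal groups $\mathcal U_1,\mathcal U_0,\mathcal U_*$. The first group always receives reward 1, and the second always receives 0. In each round, one independently and uniformly chosen arm gives reward 1 to $\mathcal U_*$, and the other arms give it 0. Only two graphs occur.

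Let $s_u$ be user $u$'s normalized adjacency row for an arm. Checking the cases $h_u=0$ and $h_u=1$ shows that

$$h_u=\frac3{1-e^{-2}}\Big(\sum_{u'\in\mathcal U_1}s_{u,u'}-e^{-1}\sum_{u'\in\mathcal U_0}s_{u,u'}\Big).$$

The first context coordinate is constant, so this is a fixed linear function of $s_u\otimes x$ with nonnegative values. A ReLU network represents it exactly. In particular, reward differences are controlled by the adjacency rows, as [1] also requires.

In each of the $T/3$ rounds serving $\mathcal U_*$, any learner misses the good arm with conditional probability $1-1/a\ge1/2$. By Hoeffding's inequality, it makes at least $T/12$ mistakes with probability at least $1-e^{-T/24}$. Averaging yields a fixed instance with the same property. ∎

### E.2 Proof of Theorem 5.3

We use one hop, 0/1 adjacency matrices with self-loops divided by $n$, and $f^*(s\otimes x)=s^\top\Theta x$. Then $\|s_v\|^2\le1/n$. Since $\mathcal K(z,z')-\theta_1\langle z,z'\rangle$ is positive semidefinite, $\|f^*\|_{\mathcal K}^2\le\|\Theta\|_F^2/\theta_1$. So Assumption 3.1 holds whenever

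$$\|\Theta\|_F^2/n\le64b^2.\tag{8}$$

Menu $j$ consists of arms $x_{j,i}=(\mathbf e_0+\mathbf e_{j,i})/\sqrt2$. Two-arm menus are padded to size $a$ by repeating an arm. We bound the regret averaged over random instances, which implies the bound for some fixed instance.

**[A testing bound]** Suppose $M$ two-arm problems, called cells, are presented cyclically. Each has means $\frac12$ and $\frac12+\Delta$ in an independent random order, and rewards take the values $\frac12\pm\sigma$ with $0<\sigma\le\frac12$. Then

$$\Delta\le\tfrac\sigma2\min\{1,\sqrt{M/T}\}\quad\Longrightarrow\quad R(T)\ge\Delta T/4.\tag{9}$$

Indeed, fix a round and the orders in all other cells. The current cell has had at most $T/M$ earlier visits. Bounding KL divergence by $\chi^2$ divergence, each contributes at most $\frac43\Delta^2/\sigma^2$ to the divergence between the two possible laws of the history. The total is at most $1/3$. By Pinsker's inequality, the learner errs with probability at least $1/4$.

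**[Part 1]** Use complete graphs and $M$ menus with independent uniform good arms $i_j$. Let every row of $\Theta$ be $\sqrt2(\frac12\mathbf e_0+\Delta\sum_j\mathbf e_{j,i_j})$. Good arms have mean $\frac12+\Delta$ and the others have mean $\frac12$. Condition (8) holds if $M\Delta^2\le b^2$.

Without noise, cycle through $M=\lceil T/\lfloor a/2\rfloor\rceil\le4\max\{1,T/a\}$ menus of $a$ arms, with $\Delta=\frac12\min\{1,b\sqrt{a/T}\}$. Each menu appears at most $a/2$ times, so its good arm is ever played with probability at most $1/2$. Hence $R(T)\ge\Delta T/2$. This instance is admissible for every $\sigma$.

For the noisy term we may assume $\sigma\le1/2$. We may also assume $\sigma\sqrt T\ge b$, since otherwise the first term dominates. Take $M=\lceil b\sqrt T/\sigma\rceil$ two-arm menus and $\Delta=\frac12\sqrt{b\sigma}\,T^{-1/4}$. Then $M\Delta^2\le b^2$ and (9) applies.

**[A hidden graph]** Fix an integer $r\le n/4$ and put $m=\lfloor n/(4r)\rfloor\ge n/(8r)$. Reserve $2r$ groups of $m$ users, indexed by $(j,i)\in[r]\times[2]$. Call the remaining users, at least $n/2$ of them, followers.

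Independently for each category, follower and $j$, join the follower to all members of a uniformly chosen one of the groups $(j,1)$ and $(j,2)$. The rows of $\Theta$ are zero for followers. For members of group $(j,i)$ they equal

$$\frac{\sqrt2\,n}m\Big(\frac{\mathbf e_0}{2r}+\Delta\,\mathbf e_{j,i}\Big).$$

A follower's mean on $x_{j,i}$ is $\frac12+\Delta$ if it is joined to group $(j,i)$, and $\frac12$ otherwise. Moreover,

$$\|\Theta\|_F^2/n=\frac n{rm}(1+4r^2\Delta^2)\le8(1+4r^2\Delta^2),$$

so (8) holds if $r\Delta\le b$. The triples (follower, category, menu) form $M\ge Nr/2$ independent cells, which we present cyclically.

**[Part 2]** Take $r=1$, $\Delta=1/2$ and no noise. The first visit to each cell has expected regret $1/4$.

**[Part 3]** Let $r_0=(b^2T/N)^{1/3}$. Suppose first that $b^2T\le Nn^3/512$, so that $r=\lceil r_0\rceil\le n/4$. Take $\Delta=\frac18\min\{1,b/r_0\}$. Then $r\Delta\le(b+1)/8\le b$ and $\sqrt{M/T}\ge b/(\sqrt2r_0)$. Thus (9) applies with $\sigma=1/2$. Since $b/r_0=(Nb/T)^{1/3}$,

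$$R(T)\ge\tfrac1{32}\min\{T,(Nb)^{1/3}T^{2/3}\}.$$

In the remaining case, $q=1$ and $b^2T>n^4/512$. Then $(nb)^{1/3}T^{2/3}\le2\sqrt b\,T^{3/4}$, and Part 1 gives the claim. ∎
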